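# One Regression Coreset for All Symmetric Norms, with Near-Optimal Size for Each

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coresets for regression problems $\min_w N(Xw-y)$, where $X\in\mathbb R^{n\times d}$ and $N$ is a symmetric norm. Besides $\ell_p$ and Orlicz norms, this class contains rank-based objectives such as conditional value at risk, which are not sums over examples. Song et al. (2019) gave an input-sparsity time algorithm with approximation ratio $\tilde O(\sqrt d\cdot\mathrm{mmc}(N))$, where $\mathrm{mmc}(N)$ can be nearly $\sqrt n$. They asked whether a ratio of $1+\varepsilon$ is possible.

We determine the coreset size of every symmetric norm, up to polylogarithmic factors in the size and the dimension. For an explicit function $\Lambda_N$, we show that $\tilde O(\Lambda_N(\tilde O(d/\varepsilon^2)))$ rows give accuracy $1\pm\varepsilon$, while $\Omega(\Lambda_N(\Omega(d/\log n)))$ rows are needed for constant accuracy. The construction runs in input-sparsity time and never sees $N$: one coreset is valid for all norms within its budget. The same coreset preserves all monotone losses of at most quadratic growth with $\tilde O(d/\varepsilon^2)$ rows. We also remove the factor $\mathrm{mmc}(N)$ from the earlier ratio for every symmetric norm. The proofs combine leverage scores relative to random subsets, chaining over an unknown nonlinearity, and majorization.

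## 1 Introduction

A coreset replaces a large data set by a few weighted examples on which every model has almost the same loss. This is useful when data is too large to store, or when many models must be fit to it. The loss is often chosen only after the data has been compressed. An analyst may want to compare risk levels, for example, or tune the threshold of a robust estimator.

We consider linear models. A *coreset* of $X\in\mathbb R^{n\times d}$ is a matrix $\tilde X\in\mathbb R^{n\times d}$ whose rows are copies of a few selected rows of $X$. It is stored as the selected rows and their multiplicities, and its *size* is the number of selected rows. For an objective $N$, we ask that

$$(1-\varepsilon)N(Xw)\le N(\tilde Xw)\le(1+\varepsilon)N(Xw)\qquad\text{for all }w\in\mathbb R^d.\tag{1}$$

Labels are handled by appending $y$ to $X$ as a column.

Much is known when the objective is a fixed sum over examples. For $\ell_p$ norms, $\tilde O(d^{\max(1,p/2)})$ weighted rows suffice at constant accuracy (Bourgain et al., 1989; Cohen and Peng, 2015), and this is nearly optimal (Li et al., 2021). Jambulapati et al. (2024) obtain nearly linear size for the Huber loss and its relatives. For a general loss of degree-$p$ growth, Musco et al. (2022) obtain $\tilde O(d^{1+\max(1,p/2)})$ rows.

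### 1.1 Symmetric Norms

A norm $N$ on $\mathbb R^n$ is *symmetric* if it is unchanged by permuting coordinates and flipping their signs. A basic example is the top-$k$ norm, the sum of the $k$ largest absolute entries. Up to scaling, this is the conditional value at risk (CVaR) of the absolute residuals at level $k/n$. Nonnegative combinations of top-$k$ norms give the spectral risk measures used in distributionally robust learning.

The best general result we know is stated in terms of the maximum modulus of concentration (Błasiok et al., 2017). This number, $\mathrm{mmc}(N)$, is the largest ratio, over $b\le n$, between the maximum and the median of $N$ on the Euclidean unit sphere of $\mathbb R^b$.

**Theorem 1** (Song et al., 2019). *For every symmetric norm $N$, there is an algorithm running in time $\tilde O(\mathrm{nnz}(X)+\mathrm{poly}(d))$ that, with constant probability, solves $\min_wN(Xw-y)$ within a factor $\sqrt d\cdot\mathrm{polylog}(n)\cdot\mathrm{mmc}(N)$.*

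That paper obtains a factor $1+\varepsilon$ for Orlicz norms of at most quadratic growth, and leaves general symmetric norms open.

### 1.2 Comparison to Sampling for a Known Loss

The usual approach samples each row according to its largest possible share of the objective. It needs the objective in advance, and it needs the objective to be a sum. In a top-$k$ norm, whether a row counts at all depends on the other residuals.

Some dependence on $N$ is also unavoidable. If the rows are many nearly orthogonal unit vectors, deleting any one of them changes $\|Xw\|_\infty$ substantially for some $w$. We therefore ask two questions. How many rows does a given norm require? How many more are required if the norm is unknown?

### 1.3 Our Results

Let $\varphi(k)$ be the norm of a vector with $k$ ones and $n-k$ zeros. For $D\ge1$, define

$$\Lambda_N(D)=\min\left\{n,\ \max\left\{D\cdot\frac ba\cdot\frac{\varphi(a)^2}{\varphi(b)^2}\ :\ 1\le a\le b\le n,\ \ \varphi(b)^2\le D\varphi(a)^2\right\}\right\},$$

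where $a$ and $b$ are integers.

**Theorem 2.** *Given $X$ and an integer $m\ge2$, a coreset $\tilde X$ of size at most $m(\log n+1)$ can be computed in time $\tilde O(\mathrm{nnz}(X)+n+d^3)$. With probability at least $1-1/n$, it satisfies (1) simultaneously for all $\varepsilon\in(0,1)$ and all symmetric norms $N$ such that*

$$\Lambda_N\big(Cd\,\varepsilon^{-2}\log^{15}n\big)\le m.$$

The corresponding lower bound holds for each norm separately. It allows the rows to be chosen with knowledge of $N$, rescaled, and evaluated in a different norm. Call a seminorm *absolute* if it depends only on the absolute values of the coordinates.

**Theorem 3.** *Let $N$ be a symmetric norm, let $\kappa\ge1$, and suppose $D=d/(100\kappa^2\log n)\ge1$. There is a matrix $X\in\mathbb R^{n\times d}$ with the following property. If $S\subseteq[n]$ and an absolute seminorm $N'$ on $\mathbb R^S$ satisfy $N(Xw)\le N'(X_Sw)\le\kappa N(Xw)$ for all $w$, then $|S|>\Lambda_N(D)/8$.*

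So the size required by Theorem 2 is at most $O(\log n)$ times the optimal worst-case size for a *known* norm, at constant accuracy and in dimension $\tilde O(d/\varepsilon^2)$. In the following examples, all capped at $n$, the two theorems match up to logarithmic factors when $\varepsilon$ is constant.

| Norms | $\Lambda_N(D)$ | Coreset size |
|---|---|---|
| All norms with $\varphi(k)/\sqrt k$ nondecreasing, including $\ell_p$ for $p\le2$ and $k$-support norms | $D$ | $\tilde O(d/\varepsilon^2)$ |
| Top-$\alpha n$ norm (CVaR at level $\alpha$) | $D/\alpha$ | $\tilde O(d/(\alpha\varepsilon^2))$ |
| All norms with $\varphi(k)=\Theta(k^{1/p})$, for fixed $p>2$ | $\Theta(D^{p/2})$ | $\tilde O(d^{p/2}/\varepsilon^p)$ |

On the unit sphere of $\mathbb R^b$, the maximum of $N$ is at least $\varphi(a)/\sqrt a$ for $a\le b$, and its median is $O(\varphi(b)\sqrt{(\log n)/b})$. Hence $\Lambda_N(D)\lesssim D\,\mathrm{mmc}(N)^2\log n$. This comparison can be far from tight, as the last row of the table shows.

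For norms with no small accurate coreset, we obtain a nearly optimal distortion.

**Theorem 4.** *In time $\tilde O(\mathrm{nnz}(X)+n+d^3)$ one can select a set $S$ of $\tilde O(d^2)$ rows such that the following holds with probability at least $0.99$. For every symmetric norm $N$, there is an explicit absolute norm $N'$, determined by $\varphi(1),\varphi(2),\varphi(4),\dots$, with*

$$N(Xw)\le N'(X_Sw)\le C\sqrt d\,\log^{5/2}n\cdot N(Xw)\qquad\text{for all }w.$$

For $\ell_\infty$, Theorem 3 shows that distortion $\sqrt{d/(100\log n)}$ already requires $n/8$ rows.

**Corollary 5.** *Suppose an oracle evaluates $N$ on a vector given by its values and their multiplicities. With constant probability, $\min_wN(Xw-y)$ can be solved*

1. *within a factor $1+\varepsilon$, in time $\tilde O(\mathrm{nnz}(X)+n)+\Lambda_N(\tilde O(d/\varepsilon^2))\cdot\mathrm{poly}(d,\log(n/\varepsilon))$;*
2. *within a factor $O(\sqrt d\log^{5/2}n)$, in time $\tilde O(\mathrm{nnz}(X)+n)+\mathrm{poly}(d,\log n)$.*

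Part 1 answers the question of Song et al. for every norm that admits coresets of size $\mathrm{poly}(d,\log n)$. Part 2 removes $\mathrm{mmc}(N)$ from Theorem 1 for all symmetric norms.

**Technical contributions in Theorem 2.** We repeatedly halve the rows that have small leverage score relative to most random subsets of the data. The analysis has two parts.

1. We prove one concentration inequality for all weight vectors, thresholds and slowly increasing nonlinearities (Lemma 10). Its error depends on a *truncated* Euclidean norm of the residuals, so no condition number appears.
2. We turn it into a bound for all top-$k$ norms (Lemma 11). The error at rank $k$ is charged to larger ranks $b$ at the rate $\sqrt{k/b}$, which is where $\Lambda_N$ comes from.

The first inequality also covers nonconvex losses. For $p\ge2$, let $\mathcal R_p$ be the class of nondecreasing $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ and $\rho(\lambda t)\le\lambda^p\rho(t)$ for all $\lambda\ge1$. The class $\mathcal R_2$ contains the Huber, Tukey and Cauchy losses at every threshold.

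**Theorem 6.** *On the event of Theorem 2, the same coreset satisfies*

$$\sum_i\rho(|(\tilde Xw)_i|)=(1\pm\varepsilon)\sum_i\rho(|(Xw)_i|)\qquad\text{for all }w\text{ and all }\rho\in\mathcal R_p,$$

*provided that $m\ge C_p\,d^{p/2}\varepsilon^{-2}\log^{p/2+9}n$, where $C_p$ depends only on $p$.*

### 1.4 Additional Discussion of Related Work

Repeated halving is a standard way to embed subspaces of $L_1$ (Talagrand, 1990). Estimating leverage scores from a uniform sample, and the leave-one-out argument in Appendix B, are due to Cohen et al. (2015). Clarkson et al. (2019) and Musco et al. (2022) use scores within random buckets to find important rows for robust losses. Our robust spanning condition resembles the spanner bundles of Koutis (2014), with volumetric spanners (Hazan and Karnin, 2016) in place of graph spanners.

Gajjar et al. (2024) analyze leverage score sampling uniformly over an unknown Lipschitz link function. They combine dual Sudakov minoration with a discretization of the link on a geometric scale. Appendix C uses these two techniques, with an additional argument for unbounded residuals. In et al. (2026) study the unknown-link problem further.

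Controlling symmetric norms through top-$k$ norms is classical, and Chakrabarty and Swamy (2019) use it in approximation algorithms. Nearly orthogonal vectors also underlie the $\ell_p$ lower bounds of Li et al. (2021).

**Remark on computational efficiency.** Running times count real arithmetic operations and oracle calls. We have not optimized the powers of $\log n$.

## 2 Notation

We assume $n\ge3$, and $\log$ has base two. The rows of $X$ are $x_1,\dots,x_n$. For a set or list $S$ of indices, $X_S$ contains the corresponding rows. Lists may have repetitions. A *dyadic* integer is one of $1,2,4,\dots$.

For a vector $v$, let $v_1^*\ge v_2^*\ge\cdots$ be its sorted absolute entries, and let $\|v\|_{(k)}=v_1^*+\dots+v_k^*$. We extend $k\mapsto\|v\|_{(k)}$ to real $k\ge0$ by linear interpolation, keeping it constant beyond the length of $v$. This function is nondecreasing and concave, and vanishes at $0$.

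The letter $C$ denotes a large absolute constant that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$. The notation $\tilde O$ hides powers of $\log n$.

## 3 Preliminaries

Absolute seminorms are monotone in the absolute values of the coordinates. Symmetric norms also satisfy *Ky Fan dominance*: if $\|u\|_{(k)}\le\|v\|_{(k)}$ for all $k\in[n]$, then $N(u)\le N(v)$ (Bhatia, 1997, Chapter IV). For every $b\in[n]$,

$$\frac{\varphi(b)}b\|v\|_{(b)}\ \le\ N(v)\ \le\sum_{\text{dyadic }k\le n}\varphi(k)\,v_k^*.\tag{2}$$

For the left inequality, replace the $b$ largest absolute entries by their average and delete the rest. For the right one, split the sorted entries into the blocks $[k,2k)$. Applying the left inequality to a vector of ones and zeros shows that $\varphi(k)/k$ is nonincreasing.

We also use the elementary formula

$$\|v\|_{(k)}=\min_{t\ge0}\Big(kt+\sum_i(|v_i|-t)_+\Big),\qquad k\in[n],\tag{3}$$

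where the minimum is attained at $t=v_k^*$.

### 3.1 Subsampling by Repeated Halving

**Definition 7** (Relative leverage score). For a list $B$, let $\tau_B(x)=\min\{\|\alpha\|_2^2:X_B^\top\alpha=x\}$. The value is $\infty$ if no such $\alpha$ exists.

Fix $Q=6000\,d(\lceil\log n\rceil+1)$.

**Definition 8** (Robust spanning). Let $G\subseteq I\subseteq[n]$ and $M=|I|$. We say that $I$ *robustly spans* $G$ if there are $M$ lists of indices from $I$ such that:

- each index occurs at most $Q$ times in all the lists together;
- $\tau_B(x_i)\le1$ for each of the lists $B$ and each $i\in G$.

**Selection.** Given $I$, draw $\lceil C\log n\rceil$ independent lists, each consisting of $1000d$ independent uniform indices from $I$. For each list $B$ and each $i\in I$, estimate $\tau_B(x_i)$ within a factor of two. The list *votes* for $i$ if the estimate is at most $1/2$. Let $G$ contain the indices that receive votes from at least $7/8$ of the lists. If $|G|$ is odd, remove one index from $G$.

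**Lemma 9.** *Selection takes time $\tilde O(\mathrm{nnz}(X)+n+d^3)$. If $M\ge3$, then with probability at least $1-n^{-4}$ we have $|G|\ge M/2$ and $I$ robustly spans $G$.*

The proof is in Appendix B.

**Halving step.** Suppose all rows of $I$ have the same multiplicity $\mu$. Select $G$ and split it into pairs arbitrarily. Independently in each pair, give one uniformly chosen row multiplicity $2\mu$ and the other multiplicity $0$. We write the new multiplicity of $i\in G$ as $\mu(1+\zeta_i)$, where $\zeta_i\in\{-1,1\}$.

**Sampling process.** Start with all multiplicities equal to one. For $\mu=1,2,4,\dots$, do the following. While more than $m$ rows have multiplicity exactly $\mu$, apply a halving step to the set of these rows. Stop and report failure if a selection returns fewer than $M/2$ rows.

The multiplicities always sum to $n$. Each step removes at least half of the rows from the current multiplicity class, so there are at most $\log^2n$ steps. At the end, each of at most $\log n+1$ classes has at most $m$ rows. This gives the size and running time in Theorem 2.

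## 4 Main Results

Consider one halving step. For $z=X_Iw$, define

$$c(z)=|\{i\in G:|z_i|>1\}|,\qquad s(z)=\sum_{i\in I}\min(z_i^2,1).$$

If $I$ robustly spans $G$, averaging over the $M$ lists gives a list $B$ with

$$\sum_{j\in B}\min(z_j^2,1)\le\frac{Q\,s(z)}M.\tag{4}$$

If the right side is less than one, then $\|z_B\|_2<1$. By Cauchy–Schwarz, $|z_i|<1$ for all $i\in G$. Therefore

$$c(z)\ge1\quad\Longrightarrow\quad s(z)\ge M/Q.\tag{5}$$

Let $\mathcal F$ be the class of nondecreasing $f:[0,\infty)\to[0,1]$ that vanish on $[0,1]$ and satisfy $f(\lambda t)\le f(t)+\ln\lambda$ for all $\lambda\ge1$. It contains $r/2$, where $r(t)=\min((t-1)_+,1)$.

**Lemma 10** (Concentration with an unknown nonlinearity). *Suppose $I$ robustly spans $G$, and let $\delta=C\sqrt{Q/M}\log^{3/2}n$. With probability at least $1-n^{-4}$ over $\zeta$,*

$$\Big|\sum_{i\in G}\zeta_if(|z_i|)\Big|\le\delta\sqrt{c(z)\,s(z)}\qquad\text{for all }f\in\mathcal F\text{ and all }z=X_Iw.\tag{6}$$

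**Lemma 11** (All top-$k$ norms). *Suppose (6) holds. For any $w$, let $v,\tilde v\in\mathbb R^n$ be the products of the current coreset with $w$ before and after the step. Then for every $k\in[n]$,*

$$\big|\|\tilde v\|_{(k)}-\|v\|_{(k)}\big|\lesssim\sqrt{\frac dM}\,\log^{9/2}n\cdot\Phi_k(v),\qquad\text{where }\Phi_k(v)=\sup_{1\le u\le M}\frac{\|v\|_{(uk)}}{\sqrt u}.$$

Section 5 outlines the proofs of these lemmas. We first derive the theorems from them.

**Proof of Theorem 2.** Apply Lemmas 9 and 10 to each step, conditionally on the past. Their conclusions hold at every step with probability at least $1-2n^{-4}\log^2n\ge1-1/n$. This event does not refer to $N$ or $\varepsilon$, and we assume it from now on.

Let $D=Cd\varepsilon^{-2}\log^{15}n$ and suppose $\Lambda_N(D)\le m$. In any step we have $n\ge M>m$, so the cap at $n$ in $\Lambda_N(D)$ is inactive. We claim that

$$D\cdot\frac ba\cdot\frac{\varphi(a)^2}{\varphi(b)^2}\le M\qquad\text{whenever }a\le b\le\min(n,Ma).\tag{7}$$

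If $\varphi(b)^2\le D\varphi(a)^2$, the left side is at most $\Lambda_N(D)<M$. Otherwise it is at most $b/a\le M$.

For $k\in[n]$ and $1\le u\le M$, put $b=\min(n,\lfloor uk\rfloor)$. Using concavity, then (2), then (7) with $a=k$,

$$\frac{\|v\|_{(uk)}}{\sqrt u}\le2\sqrt{\frac kb}\,\|v\|_{(b)}\le\frac{2\sqrt{kb}}{\varphi(b)}N(v)\le2\sqrt{\frac MD}\cdot\frac k{\varphi(k)}N(v).$$

Let $e=(1/\varphi(1),\dots,1/\varphi(n))$. This vector is nonincreasing, so $\|e\|_{(k)}\ge k/\varphi(k)$. By (2), $N(e)\le\log n+1$. Lemma 11 now gives

$$\big|\|\tilde v\|_{(k)}-\|v\|_{(k)}\big|\le\beta\|e\|_{(k)}\quad\text{for all }k,\qquad\text{with }\beta\lesssim\sqrt{d/D}\,\log^{9/2}n\cdot N(v).$$

Top-$k$ norms are additive on nonnegative nonincreasing vectors. Ky Fan dominance therefore gives $N(\tilde v)\le N(v^*+\beta e)$ and $N(v)\le N(\tilde v^*+\beta e)$. Hence

$$|N(\tilde v)-N(v)|\le\beta(\log n+1)\le\frac{\varepsilon}{2\log^2n}N(v),$$

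by the choice of $D$. Multiplying over at most $\log^2n$ steps proves (1). ∎

**Proof of Theorem 3.** Let $(a,b)$ attain the maximum in the definition of $\Lambda_N(D)$, and let $K_0=D\varphi(a)^2/\varphi(b)^2\in[1,D]$. Set

$$u=\lfloor b/a\rfloor,\quad K=\min(\lfloor K_0\rfloor,\lfloor n/u\rfloor),\quad\mu=\max(1,\lfloor a/K\rfloor),\quad q=\min(\lceil K/2\rceil,a).$$

Then $uK\ge\Lambda_N(D)/4$. Considering the cases $K\le a$ and $K>a$ separately gives

$$\mu uK\le n,\qquad a/4\le\mu q\le a,\qquad\mu qu\le b.\tag{8}$$

Let $\gamma=\varphi(a)/(5\kappa\varphi(b))$ and $\ell=\lceil4\gamma^{-2}\ln n\rceil$. There are unit vectors $g_1,\dots,g_u\in\mathbb R^\ell$ with $|\langle g_i,g_j\rangle|\le\gamma$ for $i\ne j$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates this bound with probability at most $2/n^2$, and there are fewer than $n^2/2$ pairs.

Let $X$ be block diagonal with $K$ blocks. Each block has $\ell+1$ columns and contains $\mu$ copies of each row $(g_i,1)$. The number of columns is

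$$K(\ell+1)\le D(100\kappa^2\ln n+2)\le d.$$

Pad with zero rows and columns to reach size $n\times d$.

Suppose $|S|\le uK/2$. Then at least $\lceil K/2\rceil$ blocks have a row $(g_i,1)$ with no copy in $S$. Choose $q$ such blocks. In each of them, let $w$ equal $(g_i,0)$ for a missing row, and let $w'$ equal $(0,1)$. Set both vectors to zero elsewhere.

Then $|X_Sw|\le\gamma X_Sw'$ entrywise. The vector $Xw$ has at least $\mu q$ entries equal to one, and $Xw'$ consists of $\mu qu$ ones and otherwise zeros. By (8),

$$\frac{\varphi(a)}4\le\varphi(\mu q)\le N(Xw)\le N'(X_Sw)\le\gamma N'(X_Sw')\le\gamma\kappa\varphi(b)=\frac{\varphi(a)}5.$$

This is a contradiction, so $|S|>uK/2\ge\Lambda_N(D)/8$. ∎

**Proof of Theorem 4.** Start with $I_0=[n]$. While $M_j=|I_j|>1000$, select $G_j$ from $I_j$ and put $I_{j+1}=I_j\setminus G_j$. For the last set, put $G_J=I_J$. If all selections succeed, the sets $G_j$ partition $[n]$ into at most $\log n+1$ parts.

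Let $k_j$ be the largest dyadic integer that is at most $\max(1,M_j/(2Q))$. Then $M_j/k_j\le4Q$. Define a symmetric norm on $\mathbb R^{I_j}$ by

$$N_j(z)=\max_{\text{dyadic }k\in[k_j,M_j]}\frac{\varphi(k)}k\|z\|_{(k)}.$$

Let $z=X_{I_j}w$. We first show that $\|z_{G_j}\|_\infty\le\sqrt{2Q}\,z^*_{k_j}$. This is immediate for $j=J$, since $k_J=1$. For $j<J$ and $0<t<\|z_{G_j}\|_\infty$, (5) gives

$$\frac{M_j}Q\le s(z/t)\le(k_j-1)+\frac{M_j(z^*_{k_j})^2}{t^2}\le\frac{M_j}{2Q}+\frac{M_j(z^*_{k_j})^2}{t^2},$$

which proves the claim.

Apply the right inequality of (2) to $z_{G_j}$, padded with zeros. Terms with $k\ge k_j$ are at most $N_j(z)$. By the claim, the other terms are at most $\sqrt{2Q}\,N_j(z)$. Summing over $j$, and using the left inequality of (2) for the lower bound,

$$\max_jN_j(X_{I_j}w)\le N(Xw)\le(\log n+1)^2\sqrt{2Q}\,\max_jN_j(X_{I_j}w).\tag{9}$$

The function $\varphi_j$ associated with $N_j$ is nondecreasing, and $\varphi_j(a)$ is proportional to $a$ for $a\le k_j$. Therefore $(b/a)\varphi_j(a)^2/\varphi_j(b)^2\le M_j/k_j$ for all $a\le b\le M_j$. It follows that $\Lambda_{N_j}(D)\le4QD$, whatever $N$ is.

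Apply Theorem 2 to each $X_{I_j}$ with $j<J$, taking $\varepsilon=1/2$ and $m=\tilde O(d^2)$. Keep $X_{I_J}$ whole, and call the resulting coresets $\tilde X_j$. The total failure probability is at most $n^{-4}\log n+\sum_{j<J}1/M_j$, which is below $0.01$ when $J\ge1$. Nothing is random when $J=0$.

Let $S$ contain all selected rows, and put

$$N'(X_Sw)=2(\log n+1)^2\sqrt{2Q}\,\max_jN_j(\tilde X_jw).$$

The theorem follows from (9). ∎

**Proof of Corollary 5.** Normalize $\varphi(1)=1$. Apply Theorem 2 with accuracy $\varepsilon/10$, or Theorem 4, to $[X,y]$. In either case it remains to minimize an absolute norm of $X_Sw-y_S$ that is within a factor $P=\mathrm{poly}(n,d)$ of the Euclidean norm.

Let $w_0$ be a least squares solution on $S$, with residual norm $R$. If $R=0$ we are done. Otherwise a minimizer lies in $\{w:\|X_S(w-w_0)\|_2\le P^2R\}$. The objective is $P$-Lipschitz in $X_Sw$, and its minimum is at least $R/P$. Tool A3 from Appendix A then finds a $(1+\varepsilon/10)$-approximate minimizer with $\mathrm{poly}(d,\log(n/\varepsilon))$ evaluations. Each evaluation takes $\tilde O(|S|d)$ time. ∎

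**Proof of Theorem 6.** Fix a step, a vector $z=X_Iw$ and $\rho\in\mathcal R_p$. Let $L=\sum_{i\in I}\rho(|z_i|)$, and assume $L>0$. Then $\ln\rho$ is nondecreasing and $p$-Lipschitz as a function of $\ln t$.

Below the smallest nonzero $|z_i|$ and above the largest, replace $\rho$ by the multiple of $t^p$ that keeps it continuous. This changes no value $\rho(|z_i|)$ and keeps $\rho$ in $\mathcal R_p$. Now $\rho$ takes every positive value. We have

$$\rho=\sum_{\lambda\in2^{\mathbb Z}}\lambda\,r(\rho/\lambda).$$

For each $\lambda$, choose $t$ with $\rho(t)=\lambda$. The function $u\mapsto r(\rho(tu)/\lambda)/(2p)$ belongs to $\mathcal F$. By (6), level $\lambda$ contributes at most $2p\delta\lambda\sqrt{c(z/t)s(z/t)}$ to $|\sum_{i\in G}\zeta_i\rho(|z_i|)|$.

Put $\theta=L/\lambda$. Since $\rho(u)\ge\lambda\min((u/t)^p,1)$, we have $c(z/t)\le\theta$. Hölder's inequality also gives $s(z/t)\le M^{1-2/p}\theta^{2/p}$. If $c(z/t)\ge1$, then (5) implies $M/\theta\le Q^{p/2}$, and so

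$$\lambda\sqrt{c(z/t)s(z/t)}\le L\,(M/\theta)^{1/2-1/p}\le L\,Q^{p/4-1/2}.$$

Levels with $\lambda>L$ contribute nothing. Levels with $\lambda<L/M^2$ contribute at most $2L/M$ in total. Only $O(\log n)$ levels remain, so

$$\Big|\sum_{i\in G}\zeta_i\rho(|z_i|)\Big|\lesssim\frac{p\,Q^{p/4}\log^{5/2}n}{\sqrt M}\,L.$$

The step changes the total loss by $\mu$ times this sum, and the total loss before the step is at least $\mu L$. Since $M>m$, the relative change is at most $\varepsilon/(2\log^2n)$. Multiplying over all steps completes the proof. ∎

## 5 Proof of the Concentration Bounds

**Proof roadmap for Lemma 10.** The full proof is in Appendix C.

**Step 1: Passing to a spanning list.** By (4), some list carries at most $\sigma=Qs(z)/M$ of the truncated loss. Every residual in $G$ is a linear combination of the residuals on this list, with coefficient norm at most one.

**Step 2: Separating large residuals.** At most $\sigma$ residuals on the list are large. They may be unbounded, so we describe their effect by a cell of a hyperplane arrangement. The others lie in a Euclidean ball, which we cover by dual Sudakov minoration.

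**Step 3: Discretizing the nonlinearity.** At resolution $1/h$, a function in $\mathcal F$ has at most $h$ relevant thresholds. These may be arbitrarily far apart. However, the squared radii of the balls from Step 2 sum to $O(\sigma)$ over all dyadic scales, so the total entropy is $O(\sigma h^2\log n)$. Chaining then gives (6).

**Proof roadmap for Lemma 11.** The full proof is in Appendix D.

**Step 1: From ramps to hinges.** A hinge $(u-t)_+$ is a sum of rescaled copies of $r$. Thus (6) controls the sums in (3).

**Step 2: Moving the threshold.** The error at threshold $t$ grows with the number of residuals above $t$, which may be much larger than $k$. That number is minus the derivative of the hinge sum. A differential inequality absorbs it at the cost of a small shift in $t$.

## 6 Conclusion

The coreset size of a symmetric norm is governed by its values on vectors of zeros and ones. One sampling procedure attains this size for all norms at once, up to polylogarithmic factors in the size and the dimension.

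Two questions remain. First, we do not determine the optimal dependence on $\varepsilon$ for each norm. For $\ell_p$ with $p>2$, Theorem 6 is sharper than Theorem 2. Second, for norms such as $\ell_\infty$, we do not obtain a $1+\varepsilon$ approximation in input-sparsity time. Theorem 3 rules out doing so through a small coreset satisfying (1), but does not rule out other algorithms.

## A Tools from Probability and Convexity

**A1 (Dual Sudakov minoration; Ledoux and Talagrand, 1991, Section 3.3).** Take at most $n$ vectors $\alpha_i$ of Euclidean norm at most one. In the seminorm $\max_i|\langle\alpha_i,\cdot\rangle|$, a Euclidean ball of radius $R$ can be covered by $\exp(CR^2\eta^{-2}\log n)$ balls of radius $\eta$.

**A2 (Hyperplane arrangements).** For affine functions $g_1,\dots,g_H$ on $\mathbb R^k$, the vector $(\mathbf 1[g_i\ge0])_{i\le H}$ takes at most $\sum_{j\le k}\binom Hj\le(H+1)^k$ values.

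**A3 (Convex minimization; see Lee et al., 2018).** A convex $P$-Lipschitz function on a Euclidean ball of radius $R$ in $\mathbb R^d$ can be minimized to additive error $\eta$, with high probability, using $\mathrm{poly}(d,\log(2+PR/\eta))$ evaluations and arithmetic operations.

## B Proof of the Selection Guarantee, Lemma 9

**Running time.** If $x$ lies in the row space of $X_B$, then $\tau_B(x)=\|(X_B^\top)^+x\|_2^2$. Compute this pseudoinverse in $O(d^3)$ time, and multiply it on the left by a normalized Gaussian matrix with $C\log n$ rows. By the Johnson–Lindenstrauss lemma, this estimates all finite scores within a factor of two, except with probability $n^{-10}$.

Rows outside the row space are detected almost surely by their inner product with a Gaussian vector in $\ker X_B$. The total time is $\tilde O(\mathrm{nnz}(X)+n+d^3)$.

When the estimates are correct, a score of at most $1/4$ always earns a vote, and a score above $1$ never does.

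**Size of $G$.** Draw a list $B$ and one further uniform index $i\in I$. In the matrix formed by these $1000d+1$ rows, the ordinary leverage score of the last row is $\tau_B(x_i)/(1+\tau_B(x_i))$. This ratio is read as $1$ when $\tau_B(x_i)=\infty$.

Leverage scores sum to at most $d$. By symmetry, this ratio has expectation at most $1/1000$. Markov's inequality gives

$$\Pr_{i,B}[\tau_B(x_i)>1/4]\le1/200.$$

Hence at least $0.9M$ indices $i$ satisfy $\Pr_B[\tau_B(x_i)>1/4]\le1/16$. By Hoeffding's inequality, all of them receive enough votes, except with probability $n^{-10}$. Thus $|G|\ge0.9M-1\ge M/2$.

**Robust spanning.** Let $G^\circ=\{i\in I:\Pr_B[\tau_B(x_i)>1]\le1/4\}$. Hoeffding's inequality also gives $G\subseteq G^\circ$, except with probability $n^{-10}$. It suffices to show that $I$ robustly spans $G^\circ$.

Let $\ell=\lceil\log n\rceil+1$. Form $M$ long lists, each by concatenating $\ell$ independent random lists of length $1000d$. Extending a list cannot increase a score. So a given long list has score above $1$ at a given $i\in G^\circ$ with probability at most $4^{-\ell}\le1/(4n^2)$. The probability that this happens for any list and any $i\in G^\circ$ is at most $1/4$.

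The total number of occurrences of an index is binomial with mean $1000d\ell=Q/6$. By the Chernoff bound, it exceeds $Q$ with probability at most $2^{-Q}\le1/(4n)$. Both conditions of Definition 8 therefore hold with positive probability. ∎

## C Proof of Concentration with an Unknown Nonlinearity, Lemma 10

### C.1 An entropy bound

For $\sigma\ge1$, let $\mathcal P_\sigma$ be the set of pairs $(f,z)$ with $f\in\mathcal F$, $z=X_Iw$ and $Qs(z)/M\le\sigma$.

**Lemma 12.** *For each integer $1\le h\le2n$, the set $\mathcal P_\sigma$ can be partitioned into at most $\exp(C\sigma h^2\log n)$ cells so that any two pairs in one cell satisfy*

$$\max_{i\in G}\big|f(|z_i|)-f'(|z_i'|)\big|\le9/h.$$

*Proof.* For $h<8$, one cell suffices. Otherwise we assign a record to each pair, and put pairs with equal records in the same cell.

For each list $B$ from Definition 8 and each $i\in G$, fix $\alpha_i$ with $X_B^\top\alpha_i=x_i$ and $\|\alpha_i\|_2\le1$. Then $z_i=\langle\alpha_i,z_B\rangle$. Given $(f,z)$, first record a list $B$ satisfying (4), so that

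$$\sum_{j\in B}\min(z_j^2,1)\le\sigma.\tag{10}$$

*Thresholds.* For $l\in[h]$, let $\theta_l$ be the smallest argument at which $f\ge l/h$, if there is one. Then $\theta_l>1$. Let $t_l$ be the dyadic integer with $t_l\le\theta_l<2t_l$, and let $T$ be the set of distinct values $t_l$. Note that $|T|\le h$.

For each $l$, record whether $\theta_l$ exists. If it does, record the rank of $t_l$ in $T$ and the integer $\lfloor h\theta_l/t_l\rfloor$. We do not record the values of the scales in $T$.

*Residuals at one scale.* For each $t\in T$, in increasing order, write $z_B/t=o_t+y_t$. Here $o_t$ contains the entries of absolute value above one, and $y_t$ contains the rest. By (10), $o_t$ has at most $\sigma$ nonzero entries. Record:

1. the support of $o_t$;
2. the integer $k_t=\max(1,\lceil h^2\|y_t\|_2^2\rceil)$;
3. a point $\hat y_t$ with $\max_{i\in G}|\langle\alpha_i,y_t-\hat y_t\rangle|\le1/h$, taken from a fixed cover of the ball of radius $\sqrt{k_t}/h$ given by A1;
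4. whether $\langle\alpha_i,o_t+\hat y_t\rangle\ge j/h$, for each $i\in G$ and each integer $j\in[-2h,2h]$.

*Number of records.* The scales in $T$ are distinct dyadic integers, so

$$\sum_{t\in T}\|y_t\|_2^2=\sum_{j\in B}\ \sum_{t\in T,\ t\ge|z_j|}\frac{z_j^2}{t^2}\le\frac43\sum_{j\in B}\min(z_j^2,1)\le\frac43\sigma.$$

Thus $\sum_tk_t\le3\sigma h^2$, and there are at most $2^{3\sigma h^2}$ possible sequences $(k_t)$. Given such a sequence, A1 allows at most $\exp(C\sigma h^2\log n)$ choices for all the points $\hat y_t$ together.

At each scale, the support is determined by at most $\sigma$ indices of $I$, giving at most $(n+1)^\sigma$ choices. Given the support and $\hat y_t$, item 4 consists of affine inequalities in at most $\sigma$ variables. By A2, it has at most $(n(4h+1)+1)^\sigma$ outcomes.

Finally, there are at most $n$ lists and $(h^2+1)^h$ threshold records. The product of all these counts is at most $\exp(C\sigma h^2\log n)$.

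*Diameter of a cell.* Suppose $(f,z)$ and $(f',z')$ have the same record, and let $t,t'$ be scales of the same rank. Item 4 confines $\min(|\langle\alpha_i,o_t+\hat y_t\rangle|,2)$ to an interval of length $1/h$. Together with item 3, this gives

$$\big|\min(|z_i|/t,2)-\min(|z_i'|/t',2)\big|\le3/h\qquad\text{for all }i\in G.$$

Fix $i\in G$ and let $l=\lfloor hf(|z_i|)\rfloor$. If $l\ge1$, then $|z_i|\ge\theta_l$, and so

$$\frac{|z_i'|}{t_l'}\ge\frac{\theta_l}{t_l}-\frac3h\ge\frac{\theta_l'}{t_l'}-\frac4h.$$

Hence $|z_i'|\ge(1-4/h)\theta_l'$. Since $f'\in\mathcal F$ and $h\ge8$,

$$f'(|z_i'|)\ge\frac lh+\ln\Big(1-\frac4h\Big)\ge\frac{l-8}h\ge f(|z_i|)-\frac9h.$$

The same conclusion is immediate if $l=0$. Exchanging the two pairs completes the proof. ∎

### C.2 Chaining

Fix dyadic integers $c\le2n$ and $\sigma$. Let $Y$ be the set of vectors $(f(|z_i|))_{i\in G}$ with $(f,z)\in\mathcal P_\sigma$ and $c(z)\le c$. These vectors have entries in $[0,1]$, and at most $c$ entries are nonzero.

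Let $J=\lceil\log n\rceil$. For $0\le j\le J$, Lemma 12 with $h=2^j$ gives a map $\pi_j:Y\to Y$ that takes at most $\exp(C\sigma4^j\log n)$ values and satisfies $\|y-\pi_j(y)\|_\infty\le9\cdot2^{-j}$. Put $\pi_{-1}=0$.

The differences $\pi_j(y)-\pi_{j-1}(y)$ take at most $\exp(2C\sigma4^j\log n)$ values. Each has at most $2c$ nonzero entries, and hence Euclidean norm at most $27\sqrt{2c}\,2^{-j}$.

For a fixed vector $g$, the sum $\langle\zeta,g\rangle$ has one independent term $\pm(g_i-g_{i'})$ for each pair $\{i,i'\}$. Hoeffding's inequality gives

$$\Pr\big[|\langle\zeta,g\rangle|>\lambda\|g\|_2\big]\le2e^{-\lambda^2/4}.$$

Take $\lambda$ to be a large multiple of $2^j\sqrt{\sigma\log n}$. Except with probability $n^{-20\sigma}$, every difference $g$ at level $j$ then satisfies $|\langle\zeta,g\rangle|\lesssim\sqrt{c\sigma\log n}$. Also, $\|y-\pi_J(y)\|_1\le9$. Summing over the levels,

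$$\sup_{y\in Y}|\langle\zeta,y\rangle|\lesssim\sqrt{c\sigma}\,\log^{3/2}n.$$

The failure probabilities, summed over $j$, $c$ and $\sigma$, total at most $n^{-4}$.

Now take any pair $(f,z)$. If $c(z)=0$, the sum in (6) is zero. Otherwise $Qs(z)/M\ge1$ by (5). Rounding $c(z)$ and $Qs(z)/M$ up to dyadic integers proves (6). ∎

## D Proof of the Bound for Top-$k$ Norms, Lemma 11

Assume $v\ne0$, fix $k\in[n]$, and write $\Phi_k=\Phi_k(v)$ and $z=X_Iw$. Monotonicity and concavity of $b\mapsto\|v\|_{(b)}$ give

$$\Phi_{k'}\le(1+k'/k)\,\Phi_k\qquad\text{for all }k'>0.\tag{11}$$

Define

$$H(t)=\sum_i(|v_i|-t)_+,\qquad\tilde H(t)=\sum_i(|\tilde v_i|-t)_+,\qquad\nu(t)=|\{i:|v_i|>t\}|.$$

Let $\Delta=C\delta\log^{3/2}n\cdot\Phi_k/k$, with $\delta$ as in Lemma 10. Note that $\delta\ge1/n$.

### D.1 Controlling the hinge sums

We show that

$$|\tilde H(t)-H(t)|\le\Delta\,(k+\nu(t))\qquad\text{for all }t\ge0.\tag{12}$$

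Both sides are right-continuous, so assume $t>0$. With $t_j=2^jt$, we have $(u-t)_+=\sum_{j\ge0}t_jr(u/t_j)$. Therefore

$$\tilde H(t)-H(t)=\sum_{j\ge0}E_j,\qquad E_j=\mu t_j\sum_{i\in G}\zeta_i\,r(|z_i|/t_j).$$

Fix $j$, and let $c$ be the number of $i\in I$ with $|z_i|>t_j$. If $c=0$, then $E_j=0$. Otherwise, (6) applied to $r/2$ and $z/t_j$ gives

$$|E_j|\le2\delta\mu\Big(c\sum_{i\in I}\min(z_i^2,t_j^2)\Big)^{1/2}.$$

The vector $v$ contains $\mu$ copies of each $z_i$. So for $c\le l\le M$,

$$\mu l\,z_l^*\le\|v\|_{(\mu l)}\le\sqrt{l/c}\;\Phi_{\mu c}.$$

Since $t_j<z_c^*$,

$$\sum_{i\in I}\min(z_i^2,t_j^2)\le c(z_c^*)^2+\sum_{l>c}(z_l^*)^2\le\frac{(1+\ln M)\,\Phi_{\mu c}^2}{\mu^2c}.$$

Using $\mu c\le\nu(t)$ and (11), we obtain

$$|E_j|\lesssim\delta\sqrt{\log n}\,\big(1+\nu(t)/k\big)\Phi_k.$$

Terms with $t_j\ge\|v\|_\infty$ vanish. We always have $|E_j|\le nt_j$, so the terms with $t_j<\|v\|_\infty/n^2$ total at most $2\|v\|_\infty/n\le2\delta\Phi_k$. At most $2\log n+1$ terms remain. This proves (12).

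### D.2 Completing the proof

For the upper bound, use (3) and (12) at $t=v_k^*$, where $\nu(t)\le k$. This gives

$$\|\tilde v\|_{(k)}\le\|v\|_{(k)}+2\Delta k.$$

For the lower bound, let $\tilde t=\tilde v_k^*$. The function $H$ is piecewise linear with derivative $-\nu$. For almost every $t\ge\tilde t$, (12) gives

$$H(t)+\Delta H'(t)\le\tilde H(t)+\Delta k\le\tilde H(\tilde t)+\Delta k.$$

Multiply by $e^{t/\Delta}/\Delta$ and integrate from $\tilde t$ to $\hat t=\tilde t+2\Delta\ln n$. We get

$$H(\hat t)\le n^{-2}H(\tilde t)+\tilde H(\tilde t)+\Delta k.$$

Moreover, $H(\tilde t)\le\|v\|_1\le(n/k)\Phi_k\le n^2\Delta$. By (3),

$$\|v\|_{(k)}\le k\hat t+H(\hat t)\le\|\tilde v\|_{(k)}+(2\ln n+2)\Delta k.$$

Finally, $\delta\lesssim\sqrt{d/M}\log^2n$, so $\Delta k\log n\lesssim\sqrt{d/M}\,\log^{9/2}n\cdot\Phi_k$. ∎
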